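# Which Markov samplers can drive the Metropolis EM algorithm?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Metropolis EM (MEM) algorithm of Gaetan and Yao maximizes the likelihood globally when its imputations are independent, but it is also run with imputations from a Markov chain. We study this variant for missing data with finitely many values. The models are smooth, with finitely many stationary points on a compact convex set, and the proposal has a fixed density bounded away from zero and infinity. The samplers are irreducible, depend continuously on their target, and are restarted at each iteration.

For every such sampler other than independent sampling, we construct a one-parameter model in which slow cooling leads to a non-global maximum and no increasing schedule gives convergence to the global one. Among models with a concave complete-data log-likelihood, a reversible sampler always succeeds under slow cooling if and only if none of its non-unit eigenvalues is positive. In an explicit normal mixture, McCulloch's sampler selects a mode whose likelihood is at most $2e^{-9n}$ times the maximum, even when thinned by any factor up to $6n$.

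Keywords: Incomplete data, Markov chain Monte Carlo, Simulated annealing, Large deviations.

## 1 Introduction

The EM algorithm and most of its stochastic versions come with local guarantees only. An exception is the MEM algorithm of Gaetan and Yao (2002), hereafter [GY]. Let $f(y,z;\theta)$ be the complete-data density, $g(y;\theta)$ the likelihood, and $h_\theta$ the conditional law of the missing data. At iteration $k$, MEM draws $m_k$ independent imputations $Z_j$ from $h_\theta$, proposes a value $\theta'$, and accepts it with probability

$$1\wedge\prod_{j=1}^{m_k}\frac{f(y,Z_j;\theta')}{f(y,Z_j;\theta)}.\tag{1·1}$$

This step is reversible for the density proportional to $g^{m_k}$. Theorem 1 of [GY] deduces that the iterates concentrate on the global maximizers when $m_k$ grows like a small multiple of $\log k$.

Independent imputations are often unavailable. In their own mixed model example, Gaetan and Yao replace them by successive states of the Metropolis sampler of McCulloch (1997), and still choose the schedule by reference to their theorem. The replacement looks harmless, since the average of the complete-data log-likelihoods has the same limit. But the passages between modes are caused by large deviations of this average, and these depend on the sampler.

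The aim of this paper is to find how far the theorem of [GY] extends in this direction. We work with finitely valued missing data, under Hypothesis 1 below, and with samplers that depend continuously on their target. Our results are the following.

- The theorem extends to *no* dependent Markov sampler, reversible or not (Theorem 2). Starting the sampler in equilibrium does not help, and neither does any other increasing schedule.
- If the complete-data log-likelihood is concave in $\theta$, some dependent samplers do work in every model. The reversible ones are exactly those with no positive eigenvalue other than 1 (Theorem 3).
- With McCulloch's sampler, the loss of log-likelihood can be arbitrarily large in a mixture of two normal laws (Proposition 3).

Section 2 discusses earlier work. Section 3 defines the algorithm and estimates its acceptance probability. Section 4 identifies its limit and proves the two characterizations. Section 5 treats the normal mixture.

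## 2 Dependent simulation in related algorithms

**The MCEM and SAEM algorithms**

For curved exponential families, Fort and Moulines (2003) proved that Monte Carlo EM still converges when its imputations come from a Markov chain, under ergodicity conditions. Kuhn and Lavielle (2004) did the same for stochastic approximation EM. These results concern stationary points or local maxima. Theorem 2 shows that their analogue for the global guarantee of MEM is false.

**Algorithms with replicated missing data**

Doucet *et al.* (2002) and Jacquier *et al.* (2007) also target $g^m$. They keep $m$ separate copies of the missing data in the state of the algorithm, so each copy can be updated by a Markov kernel without changing the target. Our negative results do not apply to that arrangement. They concern $m$ successive states of a single chain.

**Annealing with noisy energies**

Gelfand and Mitter (1989), Gutjahr and Pflug (1996) and Bouttier and Gavra (2019) give sufficient conditions for annealing on a finite set to tolerate estimated energies. In these results the noise is negligible compared with the temperature. In MEM the temperature is $1/m_k$ and the noise has order $m_k^{-1/2}$, so they do not apply.

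**Generalized simulated annealing**

For non-reversible chains with rare transitions, the energy is replaced by a quasi-potential; see Freidlin and Wentzell (1984) and Trouvé (1996). Connors and Kumar (1989) describe finite annealing chains by balance equations across cuts. Sections 4·1 and 4·2 adapt these ideas to our continuous parameter set. The main new step is to decide for which samplers the quasi-potential always selects the maximum likelihood estimator. We know of no earlier result on this question.

## 3 MEM with Markov imputations

The data $y$ are fixed. We write

$$u_\theta(z)=\log f(y,z;\theta),\qquad H(\theta)=-\log g(y;\theta),\qquad h_\theta=e^{u_\theta+H(\theta)},$$

and $h(\psi)$ for the mean of a function $\psi$ under a law $h$. A point $\theta$ is *stationary* if $\nabla H(\theta)\cdot(\theta'-\theta)\ge0$ for all $\theta'\in\Theta$.

**Hypothesis 1**

1. *The missing data take values in a finite set $\mathcal Z$ with at least two elements. The set $\Theta\subset\mathbb R^p$ is compact and convex, with non-empty interior.*
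2. *Each map $\theta\mapsto u_\theta(z)$ is finite and smooth, and the set $T$ of stationary points is finite.*
3. *The proposal has a symmetric density $q(\theta,\theta')$ on $\Theta$, bounded away from $0$ and $\infty$. Any remaining mass stays at $\theta$.*
4. *$K_\theta$ is an irreducible stochastic matrix on $\mathcal Z$, continuous in $\theta$, with invariant law $h_\theta$.*

This hypothesis is in force throughout. A *model* is a family $(u_\theta)$ satisfying the first two items. It is *log-concave* if every $\theta\mapsto u_\theta(z)$ is concave. Adding a constant to $u$ changes nothing below, so we ignore normalization when constructing models. Item 3 covers a Gaussian random walk whose moves out of $\Theta$ are refused. A *schedule* is a non-decreasing unbounded sequence $(m_k)$ of positive integers.

**The algorithm:**

1. Choose any $\theta_0\in\Theta$.
2. At time $k\ge1$, put $\theta=\theta_{k-1}$ and, with fresh randomness,
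   - run a Markov chain $Z_1,\dots,Z_{m_k}$ with matrix $K_\theta$ and initial law $\nu_\theta$;
   - draw a proposal $\theta'$ independently, and set $\theta_k=\theta'$ with probability (1·1), and $\theta_k=\theta$ otherwise.

The law $\nu_\theta$ is any measurable function of $\theta$, and may be $h_\theta$ itself. Let $P_m$ be the transition kernel with $m$ imputations, and $a_m(\theta,\theta')$ the expectation of (1·1). Put $r_m(\theta)=\int q(\theta,\theta')a_m(\theta,\theta')\,d\theta'$.

For $\psi:\mathcal Z\to\mathbb R$, let $\Lambda_\theta(\psi)$ be the logarithm of the spectral radius of the matrix $K_\theta(z,z')e^{\psi(z')}$. We use standard consequences of the Perron–Frobenius theorem; see Dembo and Zeitouni (1998, §3.1). The function $\Lambda_\theta$ is convex, analytic and non-decreasing in $\psi$, and its derivatives are jointly continuous in $(\theta,\psi)$. It satisfies $\Lambda_\theta(0)=0$ and $\Lambda_\theta(\psi+c)=\Lambda_\theta(\psi)+c$ for constants $c$, and its gradient at $0$ is $h_\theta$. Comparing the constant vector with the Perron vector gives

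$$B^{-1}e^{m\Lambda_\theta(\psi)}\le E\exp\sum_{j=1}^m\psi(Z_j)\le Be^{m\Lambda_\theta(\psi)},\tag{3·1}$$

with one constant $B$ for all $m$, all $\theta$ and all $\psi$ in a bounded set.

The *cost* of a move is the continuous function

$$V(\theta,\theta')=\max_{0\le s\le1}\{-\Lambda_\theta(s(u_{\theta'}-u_\theta))\}.\tag{3·2}$$

**Lemma 1** *We have $a_m\le Be^{-mV}$, and $-m^{-1}\log a_m\to V$ uniformly on $\Theta^2$.*

*Proof.* The first claim follows from (3·1) and $1\wedge e^x\le e^{sx}$.

For the second, compactness allows us to consider pairs $(\theta_m,\theta'_m)\to(\theta,\theta')$ along a subsequence. Let $X_m$ be the average of $u_{\theta'_m}-u_{\theta_m}$ over the imputations. By (3·1), $m^{-1}\log Ee^{msX_m}$ tends to $L(s)=\Lambda_\theta(s(u_{\theta'}-u_\theta))$, which is finite and differentiable on $\mathbb R$. The Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) then gives, for $x=L'(s)$ and $\varepsilon>0$,

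$$\liminf m^{-1}\log P(|X_m-x|<\varepsilon)\ge L(s)-sx.$$

Let $s$ minimize $L$ on $[0,1]$. Whether $s$ is an endpoint or not, $sx=x\wedge0$. Since $a_m=E(1\wedge e^{mX_m})$, we get $\liminf m^{-1}\log a_m\ge L(s)-\varepsilon=-V(\theta,\theta')-\varepsilon$. ∎

The cost of a finite sequence of points is the sum of the costs of its moves. Let $C(\theta,\theta')$ be the infimum of the costs of sequences from $\theta$ to $\theta'$. We also put

$$D(\theta,\theta')=h_\theta(u_\theta-u_{\theta'})=H(\theta')-H(\theta)+\mathrm{KL}(h_\theta\|h_{\theta'}).$$

**Lemma 2**

1. *$0\le V\le\max(D,0)$. The function $C$ is Lipschitz and satisfies the triangle inequality. Moreover, $C(\theta,\theta')$ is at most the positive variation of $H$ along the segment from $\theta$ to $\theta'$.*
2. *If $s\in[0,1]$ and $\Lambda_\theta(s\log(h_{\theta'}/h_\theta))\le0$, then*
$$V(\theta,\theta')\ge s\{H(\theta')-H(\theta)\}.\tag{3·3}$$
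*There is $\gamma>0$ such that (3·3) holds with $s=\gamma$ for all pairs, strictly when $H(\theta')\ne H(\theta)$.*
3. *For each $x\in\Theta$ there is $i\in T$ with $C(x,i)=0$ and $C(i,x)\le H(x)-H(i)$. If $x\notin T$, we may take $H(i)<H(x)$.*
4. *In a log-concave model with $p=1$, suppose that (3·3) holds, with a fixed $s$, for all pairs in a compact interval $I\subset\Theta$. Then $C(b,\theta)\ge s\{\min_{\partial I}H-H(b)\}$ for $b\in I$ and $\theta\notin I$.*

*Proof.* 1. Convexity gives $\Lambda_\theta(\psi)\ge h_\theta(\psi)$, so $V\le\max(D,0)=O(|\theta-\theta'|)$. The triangle inequality is clear, and the Lipschitz property follows. For the last claim, subdivide the segment finely. The Kullback–Leibler terms are quadratic in the step, so their sum tends to zero.

2. With $\chi=\log(h_{\theta'}/h_\theta)$, we have

$$V(\theta,\theta')\ge s\{H(\theta')-H(\theta)\}-\Lambda_\theta(s\chi),\tag{3·4}$$

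which proves (3·3). Next, $\Lambda_\theta(s\chi)\le-s\,\mathrm{KL}(h_\theta\|h_{\theta'})+O(s^2\|\chi\|_\infty^2)$. The probabilities $h_\theta(z)$ are bounded below, so Pinsker's inequality yields $s_0\in(0,1]$ and $c>0$ with

$$\Lambda_\theta(s_0\chi)\le-c\|\chi\|_\infty^2\tag{3·5}$$

for all pairs. Take $\gamma=s_0/2$, and recall that $V\ge0$.

3. Let $i$ minimize $H$ over the compact set of all points of $\Theta$ satisfying the two required relations. This set contains $x$. From any non-stationary point of the set, $H$ decreases strictly along a short segment. By part 1 this segment stays in the set. Both claims follow.

4. Let $\theta''=\theta+\alpha(\theta'-\theta)$ with $\alpha\in[0,1]$. Concavity gives $u_{\theta''}-u_\theta\ge\alpha(u_{\theta'}-u_\theta)$, so $V(\theta,\theta'')\le V(\theta,\theta')$. A sequence leaving $I$ can therefore be stopped on $\partial I$ at its first exit without increasing its cost. Now sum (3·3). ∎

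Lemma 1 and the uniform continuity of $V$ have a further consequence, obtained by following a sequence through small balls.

**(F)** Fix $\ell\ge1$ and $\varepsilon,\delta>0$, and let $m'$ be large enough. Let $x_0,\dots,x_\ell$ be any sequence, of cost $c$. If the algorithm starts at $x_0$ and makes $\ell$ steps, each with between $m'$ and $m$ imputations, then it ends within $\delta$ of $x_\ell$ with probability at least $e^{-m(c+\varepsilon)}$.

## 4 Convergence of the algorithm

### 4·1 *The invariant probability measures*

Let $\Delta=\max_{z,\theta,\theta'}\{u_\theta(z)-u_{\theta'}(z)\}$. Since $a_m\ge e^{-m\Delta}$, the kernel $P_m$ satisfies Doeblin's condition and has a unique invariant law $\pi_m$. We no longer have a formula for $\pi_m$, and we estimate it through a drift inequality.

For $i\in T$, let $N_i$ be the open ball of radius $\delta$ around $i$ in $\Theta$, with $\delta$ so small that these balls are disjoint. Put $N_J=\bigcup_{i\in J}N_i$ and $N=N_T$. Call a function $\Phi$ *admissible* if $\Phi(\theta')-\Phi(\theta)\le V(\theta,\theta')$ for all pairs. Such functions are Lipschitz.

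**Lemma 3** *Let $\Phi$ be admissible, $0<\varepsilon<1$, and $\Phi_\varepsilon=(1-\varepsilon)\Phi+\varepsilon\gamma H$. There are $c>0$ and $n_0$ such that, for $m\ge n\ge n_0$, the function $G=e^{n\Phi_\varepsilon}$ satisfies*

$$P_mG\le(1-c)G\ \text{ outside }N,\qquad P_mG\le2G\ \text{ on }N.$$

*Proof.* By Lemma 1,

$$\frac{P_mG(\theta)}{G(\theta)}\le1-r_m(\theta)+B\|q\|_\infty\int_\Theta e^{-n\{V(\theta,\theta')-\Phi_\varepsilon(\theta')+\Phi_\varepsilon(\theta)\}}\,d\theta'.$$

By Lemma 2(2), the expression in braces is non-negative, and it is positive unless $H(\theta')=H(\theta)$. The level sets of $H$ are Lebesgue null because $T$ is finite. The integral is therefore a continuous function of $\theta$ that decreases to zero as $n\to\infty$. By Dini's theorem it does so uniformly.

It remains to bound $r_m$ below outside $N$. The gradient of $D(\theta,\cdot)$ at $\theta$ is $\nabla H(\theta)$, so $D(\theta,\cdot)$ takes negative values when $\theta\notin T$. By compactness there is $\eta>0$ such that $\{\theta':D(\theta,\theta')<-\eta\}$ has measure at least $\eta$ for every $\theta\notin N$. For such pairs and $0<s\le1$, (3·1) gives

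$$1-a_m(\theta,\theta')\le B\exp\{m\Lambda_\theta(-s(u_{\theta'}-u_\theta))\}\le Be^{m(-s\eta+O(s^2))}.$$

For a small fixed $s$, this tends to zero uniformly. ∎

Consider the following *balance equations* for a vector $(w_i)_{i\in T}$:

$$\min_{i\in J,\,j\in T\setminus J}\{w_i+C(i,j)\}=\min_{i\in J,\,j\in T\setminus J}\{w_j+C(j,i)\},\qquad\emptyset\ne J\subsetneq T.\tag{4·1}$$

**Lemma 4** *The system (4·1) has exactly one solution with $\min_i w_i=0$. The function $W(\theta)=\min_i\{w_i+C(i,\theta)\}$ equals $w$ on $T$ and vanishes exactly on*

$$M=\{i\in T:w_i=0\}.$$

*Moreover, for $i\in T$ and $\eta>0$,*

$$\lim_{\delta\to0}\limsup_{m\to\infty}|m^{-1}\log\pi_m(N_i)+w_i|=0,\qquad\limsup_{m\to\infty}m^{-1}\log\pi_m(W\ge\eta)\le-\eta.\tag{4·2}$$

*Proof.* Let $w,w'$ be two solutions, and let $J$ be the set where $w-w'$ attains its maximum $t$. If $J\ne T$, replacing $w'$ by $w$ adds $t$ to the left side of (4·1) and less than $t$ to the right side. Hence $w-w'$ is constant, which proves uniqueness.

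For existence, run $P_m$ in equilibrium. Let $F_J$ be the probability that the chain is in $N_J$ at time $0$ and makes its next visit to $N$ in $N_{T\setminus J}$. The chain observed on $N$ preserves the restriction of $\pi_m$, so $F_J=F_{T\setminus J}$. We claim that, for fixed $\varepsilon,\delta$ and large $m$,

$$F_J=\max_{i\in J,\,j\in T\setminus J}\pi_m(N_i)\,e^{-m\{C(i,j)+O(\varepsilon+\delta)\}},\tag{4·3}$$

with an implied constant independent of $\varepsilon$, $\delta$ and $m$.

For the upper bound, apply Lemma 3 with $\Phi=C(i,\cdot)$ and $n=m$. By optional stopping, the chain started in $N_i$ next visits $N$ in $N_j$ with probability at most $2\sup_{N_i}G/\inf_{N_j}G$.

For the lower bound, go from a point of $N_i$ to $i$, and then to $j$ along a fixed sequence of cost at most $C(i,j)+\varepsilon$. Let $\ell$ be the total number of moves. By (F), the chain is in $N_i$ at time $0$ and in $N_j$ at time $\ell$ with probability at least $\pi_m(N_i)e^{-m\{C(i,j)+O(\varepsilon+\delta)\}}$. This event requires a passage of the kind counted by $F_J$ to begin at one of the times $0,\dots,\ell-1$. Its probability is thus at most $\ell F_J$, and (4·3) follows.

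Integrating Lemma 3 against $\pi_m$ gives

$$\pi_m(G)\le(1+1/c)\,\pi_m(G1_N).\tag{4·4}$$

With $\Phi=0$, $n=m$ and $\varepsilon$ arbitrary, this shows that $m^{-1}\log\pi_m(N)\to0$. The numbers $-m^{-1}\log\pi_m(N_i)$ lie in $[0,\Delta+o(1)]$. By (4·3), each of their limit points, as $m\to\infty$ and then $\delta\to0$, solves (4·1) and has minimum zero. This proves existence and the first part of (4·2).

The function $W$ is admissible, and $W(i)\le w_i$. Apply (4·4) with $\Phi=W$ and $n=m$, use Markov's inequality, and let $\varepsilon,\delta\to0$. This gives the second part of (4·2).

Finally, (4·1) with $J=\{j\}$ gives $w_j\le w_i+C(i,j)$ for all $i$, so $W=w$ on $T$. Suppose that $W(\theta)=0$ with $\theta\notin T$. Then $C(i,\theta)=0$ for some $i\in M$. By Lemma 2(2) and 2(3), there is $j\in T$ with $C(i,j)=0$ and $H(j)<H(\theta)\le H(i)$. For $J=\{i'\in T:H(i')>H(j)\}$, the left side of (4·1) is zero, while the right side is positive by Lemma 2(2). This is a contradiction. ∎

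### 4·2 *The limit set*

Put $\Gamma=\max_\theta\min_{i\in M}C(\theta,i)$. Note that $\Gamma\le\Delta$.

**Theorem 1** *Assume Hypothesis 1, and let $U$ be a neighbourhood of $M$. For every starting value:*

1. *$\liminf_kP(\theta_k\in U)>0$ for every schedule;*
2. *$P(\theta_k\in U)\to1$ if $\sum_ke^{-cm_k}=\infty$ for some $c>\Gamma$.*

*Proof.* Choose $\eta>0$ such that $\{W<3\eta\}\subset U$ and $w_i>4\eta$ for $i\in T\setminus M$. For small $\delta$, we have $W<\eta$ on $N_M$ and $W>3\eta$ on $N\setminus N_M$.

*Step 1.* We show that, for small $\delta$ and large $m$,

$$P_m^n(x,\{W\ge\eta\})\le e^{-m\eta/2}\qquad(x\in N_M,\ n\ge0).\tag{4·5}$$

Let $x\in N_i$ with $i\in M$. The first point to which the chain moves is independent of the time of that move, and has density $q(x,\cdot)a_m(x,\cdot)/r_m(x)$. By Lemma 1 and $V(x,x)=0$, we have $r_m(x)\ge e^{-o(m)}$ uniformly in $x$. On the other hand, $\pi_m$ dominates the measure with density $\int_{N_i}q(x',\cdot)a_m(x',\cdot)\,\pi_m(dx')$.

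By Lemma 1, the continuity of $V$ and the first part of (4·2), the law of the first new point is therefore at most $e^{m\eta/4}\pi_m$. This bound is preserved by $P_m$. The second part of (4·2) now gives (4·5).

*Step 2.* Suppose that the algorithm is in $\{W<\eta\}$ and that all later steps use at least $m$ imputations. Apply Lemma 3 with $\Phi=W$, $n=m$, and $\varepsilon$ so small that $\|\Phi_\varepsilon-W\|_\infty\le\eta/2$. By optional stopping, the algorithm reaches $\{W\ge3\eta\}$ before $N_M$ with probability at most $e^{-m\eta}$.

*Step 3.* Fix a final time $k$. Suppose that $\theta_t\in N_M$ at a time $t\le k$, and that $m=m_{t+1}$ is large. Run the algorithm until the last step with $m$ imputations, or until time $k$ if that comes first. By Step 1 it is then in $\{W<\eta\}$, except with probability $e^{-m\eta/2}$. By Step 2 it then stays in $U$ until it is again in $N_M$, except with probability $e^{-m\eta}$. At that time we repeat the argument, with a strictly larger $m$. Hence

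$$P(\theta_k\notin U\mid\theta_t)\le\sum_{m\ge m_{t+1}}2e^{-m\eta/2}\qquad\text{on }\{\theta_t\in N_M\}.\tag{4·6}$$

The right side tends to zero as $t\to\infty$, and $P(\theta_t\in N_M)>0$ for all $t\ge1$. This proves part 1.

For part 2, compactness gives $\ell$ such that every point is joined to $M$ by $\ell$ moves of total cost less than $(\Gamma+c)/2$. By (F), for large $j$,

$$P(\theta_{j\ell}\in N_M\mid\theta_{(j-1)\ell})\ge e^{-cm_{j\ell}}.$$

These bounds have an infinite sum because $(m_k)$ is monotone. So $N_M$ is almost surely visited infinitely often. Apply (4·6) at the first visit after an arbitrarily late time. ∎

We shall identify $M$ by the following criterion. For $b\in T$,

$$\max_{i\in T}C(i,b)<\min_{i\in T\setminus\{b\}}C(b,i)\quad\Longrightarrow\quad M=\{b\}.\tag{4·7}$$

Indeed, (4·1) with $J=\{b\}$ then gives $w_i>w_b$ for all $i\ne b$.

### 4·3 *Models that mislead a sampler*

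A *sampler* on $\mathcal Z$ is a continuous map that assigns to each positive probability vector $h$ an irreducible stochastic matrix $K_h$ with invariant law $h$. In a model we use the matrices $K_{h_\theta}$. *Independent sampling* is the sampler $\Pi_h(z,z')=h(z')$. We write $\Lambda_h$ for the function $\Lambda$ built from $K_h$.

We say that a one-parameter model *misleads* a sampler if:

- the likelihood has exactly two local maximizers $a$ and $b$, both interior and non-degenerate;
- $g(y;b)<g(y;a)$, and yet $M=\{b\}$.

Such a model, with our proposal, satisfies Hypothesis 1 and Conditions 1–3 of Theorem 1 in [GY]. By our Theorem 1, however, $\theta_k\to b$ in probability under slow cooling, and no schedule makes $\theta_k\to a$ in probability.

For a non-constant function $\varphi$, define $\sigma_h^2(\varphi)$ and $\lambda_h(\varphi)$ by

$$\Lambda_h(t\varphi)=t\,h(\varphi)+\tfrac12t^2\sigma_h^2(\varphi)+\tfrac16t^3\lambda_h(\varphi)+O(t^4).$$

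Let $v_h(\varphi)$ and $\mu_h(\varphi)$ be the variance and the third central moment of $\varphi$ under $h$, and put

$$\tau_h(\varphi)=\frac{\sigma_h^2(\varphi)}{v_h(\varphi)},\qquad\beta_h(\varphi)=\lambda_h(\varphi)-\tau_h(\varphi)^2\mu_h(\varphi).$$

Thus $\tau_h(\varphi)$ is the integrated autocorrelation time.

The first construction applies when some fluctuation is rarer than under independent sampling. We arrange that the inferior mode can be left only through this fluctuation.

**Proposition 1** *If $\Lambda_h(\psi)<\log h(e^\psi)$ for some $h$ and $\psi$, then some model misleads the sampler. This is the case if $\tau_h(\varphi)<1$ for some $h$ and $\varphi$.*

*Proof.* The second statement follows by taking $\psi=t\varphi$ with $t$ small. For the first, let $\kappa(t)=\log h(e^{t\psi})$, which is strictly convex, and put

$$\eta=\kappa(1)-\Lambda_h(\psi)>0,\qquad d=\kappa'(1)-\kappa(1)>0,\qquad\bar H=d+\eta+2\|\psi\|_\infty.$$

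Choose a smooth $H$ on a compact interval with exactly three critical points $b<\xi<a$, all interior and non-degenerate, such that

$$H(b)=0,\qquad H(\xi)>\bar H,\qquad H(a)=-\eta/4.$$

Choose $x_1\in(b,\xi)$ and $x_2\in(\xi,a)$ with $H\ge\bar H$ on $[x_1,x_2]$. Define $x_3<x_4$ in $(x_2,a)$ by $H(x_3)=d+\eta/4$ and $H(x_4)=d$.

The function $t\kappa'(1)-\kappa(t)$ has maximum $d$ and tends to $-\infty$ as $t\to\infty$. Choose $t^*>1$ at which it is below $-\eta/4$. Let $t(\theta)$ be smooth and non-decreasing, equal to $0$ up to $x_1$, to $1$ on $[x_2,x_3]$, and to $t^*$ from $x_4$ on. The model is

$$u_\theta=\log h+t(\theta)\psi-\kappa(t(\theta))-H(\theta).$$

Its negative log-likelihood is $H$, and by construction

$$H(\theta)+\kappa(t(\theta))\ge t(\theta)\kappa'(1)\qquad(\theta\ge x_2).\tag{4·8}$$

*Reaching $b$.* We have $D(x_3,b)=d-H(x_3)<0$. By Lemma 2(1), $C(a,b)\le H(x_3)-H(a)=d+\eta/2$ and $C(\xi,b)=0$.

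*Leaving $b$.* For $\theta\le x_1$ we have $h_\theta=h$ and $u_\theta=u_b-H(\theta)$, with $H(\theta)\ge0$. So a sequence from $b$ to $\theta$ within this region costs at least $H(\theta)$. Also, $V(\theta,\theta')\ge V(b,\theta')-H(\theta)$ for every $\theta'$. It follows that any sequence from $b$ that leaves the region costs at least $\inf_{\theta'>x_1}V(b,\theta')$.

For $\theta'\in[x_1,x_2]$, taking $s=1$ in (3·2) gives $V(b,\theta')\ge\bar H-2\|\psi\|_\infty=d+\eta$. For $\theta'\ge x_2$, taking $s=1/t(\theta')$ and using (4·8) gives

$$V(b,\theta')\ge\kappa'(1)-\Lambda_h(\psi)=d+\eta.$$

Hence $C(b,a)$ and $C(b,\xi)$ are at least $d+\eta$, and (4·7) applies. ∎

Positive dependence is more delicate. To leading order, a constant autocorrelation time $\tau\ge1$ divides the heights of small barriers by $\tau$, which does not change their ranking. We therefore compare a steep barrier with a flat one at the next order.

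**Proposition 2** *Suppose that $\beta_h(\varphi)\ne0$ for some $h$ and $\varphi$, and that $\tau_{h'}(\varphi)\ge1$ for all $h'$ near $h$. Then some log-concave model misleads the sampler.*

*Proof.* Let $\kappa(\theta)=\log h(e^{\theta\varphi})$. We use models of the form

$$u_\theta=\log h+\theta\varphi-\kappa(\theta)-H(\theta).$$

They are log-concave when $H''\ge-\kappa''$. The laws $h_\theta\propto he^{\theta\varphi}$ do not depend on $H$. Write $\tau(\theta)$ and $\beta(\theta)$ for $\tau_{h_\theta}(\varphi)$ and $\beta_{h_\theta}(\varphi)$. We work inside a small open interval $I_0\ni0$ on which $\tau\ge1$.

*Step 1: a steep barrier.* Fix $x\in I_0$ and let $\xi=x+\zeta$, with $|\zeta|=\varepsilon$ small. Suppose that $H'=\kappa'(\xi)-\kappa'$ between $x$ and $\xi$. With all coefficients evaluated at $x$,

$$d:=H(\xi)-H(x)=\tfrac12\kappa''\zeta^2+\tfrac13\kappa'''\zeta^3+O(\varepsilon^4).$$

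Since $u_\xi-u_x=\zeta(\varphi-\kappa'(\xi))$, the cost $V(x,\xi)$ is the maximum, over $t$ between $0$ and $\zeta$, of

$$t\kappa'(\xi)-\Lambda_{h_x}(t\varphi)=\kappa''\left(t\zeta-\tfrac12\tau t^2\right)+\left\{\tfrac12\kappa'''t\zeta^2-\tfrac16\lambda t^3\right\}+O(\varepsilon^4),$$

where $\lambda=\lambda_{h_x}(\varphi)$. The quadratic part is largest at $t=\zeta/\tau$, and the part in braces has derivative $O(\varepsilon^2)$. So the maximum exceeds the value at $\zeta/\tau$ by at most $O(\varepsilon^4)$. Using $\kappa'''(x)=\mu_{h_x}(\varphi)$, we obtain

$$V(x,\xi)\le\frac d{\tau(x)}-\frac{\beta(x)\zeta^3}{6\tau(x)^3}+O(\varepsilon^4).\tag{4·9}$$

We now choose $x$ and a compact interval $I\subset I_0$ of positive length that does not contain $x$. We put $\tau^*=\max_I\tau\ge1$, and let $\zeta$ point from $x$ towards $I$.

- If $\tau$ is constant on $I_0$, take $x=0$, and take $I$ on the side for which $\beta(0)\zeta>0$.
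- Otherwise, take $x$ and $I$ such that $\tau(x)>\tau^*$.

In both cases (4·9) gives $c>0$ such that, for small $\varepsilon$,

$$V(x,\xi)\le d/\tau^*-c\varepsilon^3.\tag{4·10}$$

After a reflection we may assume that $I$ lies to the right of $x$.

*Step 2: a flat barrier.* Let $b$ be the midpoint of $I$. On $I$, let $H-H(b)$ be the quadratic that vanishes at $b$ and equals $d$ at both ends. Then $|H'|\le c_1\varepsilon^2$ on $I$. Here and below, the constants $c_j$ do not depend on $\varepsilon$. We claim that (3·3) holds on $I^2$ with $s=1/\tau^*-c_2\varepsilon^2$, for a suitable $c_2$ and small $\varepsilon$.

Let $\theta,\theta'\in I$ and $t=\theta'-\theta$. By (3·4) and (3·5), there is $c_3>0$ with

$$V(\theta,\theta')\ge c_3t^2-|H(\theta')-H(\theta)|.$$

This proves the claim when $|t|\ge2c_1\varepsilon^2/c_3$. For smaller $|t|$, Taylor's formula gives

$$\Lambda_{h_\theta}(s\log(h_{\theta'}/h_\theta))=\tfrac12\kappa''(\theta)\,s\,t^2\{\tau(\theta)s-1\}+O(|t|^3),$$

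uniformly in $s\in[0,1]$. Since $\tau(\theta)s-1\le-c_2\varepsilon^2$, the right side is non-positive once $c_2$ is large. The claim follows from Lemma 2(2).

*Step 3: joining the pieces.* We complete $H$ to a smooth function with $H''\ge-\kappa''$. This constraint limits only the speed at which $H'$ decreases.

Between $\xi$ and $I$, keep $-\varepsilon^4\le H'<0$, except on a final stretch of length $O(\varepsilon^2)$. On that stretch $H'$ falls to its prescribed value at the left end of $I$, which has order $\varepsilon^2$. The total decrease of $H$ between $\xi$ and $I$ is $O(\varepsilon^4)$, so $H(b)=H(x)-O(\varepsilon^4)$.

To the left of $x$, let $H$ descend to a non-degenerate minimum $a$ with $H(a)=H(x)-\varepsilon^{7/2}$. This can be done within distance $O(\varepsilon^{5/2})$, because $H'(x)$ has order $\varepsilon$. Let $\Theta$ begin just before $a$ and end where $I$ ends.

Then $T=\{a,\xi,b\}$, and $H(a)<H(b)$ for small $\varepsilon$. By Lemma 2(1) and (4·10),

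$$C(\xi,b)=0,\qquad C(a,b)\le d/\tau^*-c\varepsilon^3+\varepsilon^{7/2}.$$

By Step 2 and Lemma 2(4), both $C(b,a)$ and $C(b,\xi)$ are at least $sd=d/\tau^*-O(\varepsilon^4)$. So (4·7) applies for small $\varepsilon$. ∎

It remains to see that no dependent Markov chain escapes both propositions.

**Lemma 5** *Let $K$ be irreducible with invariant law $h$, where $\min_zh(z)<1/2$. Suppose that $\tau_h(\varphi)\ge1$ and $\beta_h(\varphi)=0$ for all $\varphi$ in a non-empty open set. Then $K=\Pi_h$.*

*Proof.* We drop the index $h$ and work on the space of centred functions in $L^2(h)$. On this space $R=K(\mathrm{Id}-K)^{-1}$ is well defined. Let $R^*$ be its adjoint.

Let $e_t=1+te_1+t^2e_2+\cdots$ be the right Perron vector of $Ke^{t\varphi}$, normalized by $h(e_t)=1$. The Perron root is then $h(e^{t\varphi}e_t)$. Comparing coefficients in the eigenvalue equation shows that $e_1=R\varphi$, and that $e_2$ is $R$ applied to the centred version of $\varphi^2/2+\varphi R\varphi$. Hence

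$$\begin{aligned}\sigma^2(\varphi)&=h(\varphi^2)+2h(\varphi R\varphi),\\ \lambda(\varphi)&=h(\varphi^3)+3h\big(\varphi^2(R+R^*)\varphi\big)+6h(\varphi\cdot R\varphi\cdot R^*\varphi).\end{aligned}\tag{4·11}$$

The assumption gives $\lambda v^2=(\sigma^2)^2\mu$ on an open set, and hence as an identity between polynomials in $\varphi$.

We first show that $\tau$ does not depend on $\varphi$. This is clear if $|\mathcal Z|=2$. Otherwise $v$ is a positive definite quadratic form in at least two variables, and so is irreducible over $\mathbb R$. The cubic $\mu$ is not zero, because $\varphi_z=1_{\{z\}}-h(z)$ has

$$\mu(\varphi_z)=h(z)(1-h(z))(1-2h(z)).$$

Thus $v^2$ does not divide $\mu$, and $v$ must divide $\sigma^2$. So $\tau$ is a constant, and $\tau\ge1$.

By (4·11), $R=\alpha\,\mathrm{Id}+A$ with $\alpha=(\tau-1)/2\ge0$ and $A^*=-A$. The identity $\lambda=\tau^2\mu$ becomes

$$\alpha(1+\alpha)\mu(\varphi)=3h\big(\varphi(A\varphi)^2\big).$$

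Take $\varphi=\varphi_z$. Antisymmetry gives $0=h(\varphi_zA\varphi_z)=h(z)(A\varphi_z)(z)$. Therefore

$$\alpha(1+\alpha)\mu(\varphi_z)=-3h(z)\,h\big((A\varphi_z)^2\big)\le0.$$

A point with $h(z)<1/2$ forces $\alpha=0$. Then $A\varphi_z=0$ for every $z$, so $R=0$ and $K=\Pi_h$. ∎

### 4·4 *The samplers that find the global maximum*

**Theorem 2** *Under Hypothesis 1, the following are equivalent for a sampler on a finite set $\mathcal Z$.*

1. *In every model, $M$ is the set of global maximizers of the likelihood.*
2. *No one-parameter model misleads the sampler.*
3. *$K_h=\Pi_h$ for every $h$.*

*Proof.* Clearly 1 implies 2.

Suppose that 3 fails. If $\tau_h(\varphi)<1$ for some $h$ and $\varphi$, apply Proposition 1. Otherwise $\tau\ge1$ everywhere. By continuity there is $h$ with $K_h\ne\Pi_h$ and $\min h<1/2$. Lemma 5 gives $\varphi$ with $\beta_h(\varphi)\ne0$, and Proposition 2 applies. So 2 implies 3.

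That 3 implies 1 is in substance the theorem of [GY]. In our notation, independent sampling gives

$$H(\theta)+V(\theta,\theta')=\max_{0\le s\le1}\Big\{-\log\sum_ze^{(1-s)u_\theta(z)+su_{\theta'}(z)}\Big\},\tag{4·12}$$

which is symmetric in $\theta$ and $\theta'$. Reversing sequences shows that $H(\theta)+C(\theta,\theta')$ is symmetric too. So $w=H-\min H$ solves (4·1). ∎

**Theorem 3** *Assume Hypothesis 1, and consider a sampler on a finite set $\mathcal Z$.*

1. *If $\tau_h(\varphi)>1$ for some $h$ and $\varphi$, then some log-concave one-parameter model misleads the sampler.*
2. *Suppose that every $K_h$ is reversible. Then $M$ is the set of global maximizers in every log-concave model if and only if no $K_h$ has an eigenvalue in $(0,1)$.*

*Proof.* 1. The condition $\tau_h(\varphi)>1$ is open in $(h,\varphi)$, so we may assume that $\min h<1/2$. Since $K_h\ne\Pi_h$, Lemma 5 gives $\varphi$ with $\tau_h(\varphi)>1$ and $\beta_h(\varphi)\ne0$. Apply Proposition 2.

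2. An eigenfunction with eigenvalue $\rho\in(0,1)$ has $\tau=(1+\rho)/(1-\rho)>1$, by (4·11). So the condition is necessary.

Conversely, suppose that it holds. Then $K_h\le\Pi_h$ as self-adjoint operators on $L^2(h)$. We use a comparison familiar from León and Perron (2004). The largest eigenvalue of $e^{\psi/2}K_he^{\psi/2}$ is at most that of $e^{\psi/2}\Pi_he^{\psi/2}$, which means that $\Lambda_h(\psi)\le\log h(e^\psi)$. So (4·12) holds with $\ge$ in place of equality. Log-concavity then gives

$$H(\theta)+V(\theta,\theta')\ge\max_{0\le s\le1}H((1-s)\theta+s\theta').\tag{4·13}$$

Fix $\emptyset\ne J\subsetneq T$. Let $H_J$ be the infimum, over continuous paths from $J$ to $T\setminus J$, of the maximum of $H$ on the path. We show that both sides of (4·1), with $w=H$, equal $H_J$.

By (4·13) and induction, the initial value of $H$ plus the cost of a sequence is at least the maximum of $H$ on the corresponding polygonal path. Hence both sides are at least $H_J$.

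For the reverse inequality, consider the closed sets

$$\Theta_i=\{x:C(x,i)=0,\ C(i,x)\le H(x)-H(i)\},\qquad i\in T.$$

They cover $\Theta$ by Lemma 2(3), and $i\in\Theta_i$. A path from $J$ to $T\setminus J$ is connected, so it contains a point $x\in\Theta_i\cap\Theta_j$ with $i\in J$ and $j\notin J$. Then $H(i)+C(i,j)$ and $H(j)+C(j,i)$ are both at most $H(x)$. Hence both sides are at most $H_J$. By Lemma 4, $w=H-\min H$. ∎

*Remark 1.* Dependent samplers satisfying the condition of Theorem 3(2) exist on every $\mathcal Z$. The modified Gibbs update of Liu (1996), applied to the whole of $Z$, is

$$K_h(z,z')=\min\left\{\frac{h(z')}{1-h(z)},\frac{h(z')}{1-h(z')}\right\},\qquad z'\ne z.$$

It is reversible and exceeds $\Pi_h$ off the diagonal, so $K_h\le\Pi_h$ by comparison of Dirichlet forms. It therefore succeeds in all log-concave models. By Theorem 2 it fails in some other model.

*Remark 2.* Thinning an aperiodic sampler by a fixed factor $r$ gives the sampler $K_h^r$. If $K_h$ is reversible and differs from $\Pi_h$, then so does $K_h^r$. Hence no thinning factor chosen independently of the model restores the guarantee for a dependent reversible sampler.

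*Remark 3.* We have not treated continuous missing data, proposals that shrink with $k$, or samplers whose state is carried from one iteration to the next. In particular, we do not claim that the numerical answer in the mixed model example of [GY] is wrong.

## 5 Example: McCulloch's sampler in a normal mixture

The models of Section 4·3 are tailored to the sampler, and their two modes may be nearly tied. We now show that a large error can occur in an ordinary mixture.

Let $Z$ be uniform on $\{0,1\}$, and let $n\ge1$. Given $Z$, the observation $Y$ is bivariate normal with covariance $(2n)^{-1}\mathrm{Id}$. Its mean is $(\theta,0)$ if $Z=0$ and $(4\theta-24,3)$ if $Z=1$. Take $\Theta=[-1,7]$ and $y=(0,0)$. Up to a common constant,

$$u_\theta(0)=-n\theta^2,\qquad u_\theta(1)=-n\{16(\theta-6)^2+9\}.$$

The model is log-concave, and

$$h_\theta(1)/h_\theta(0)=e^{nS(\theta)},\qquad S(\theta)=15(\theta-5)(7.8-\theta).$$

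McCulloch's sampler proposes from the marginal law of $Z$ and applies the Metropolis–Hastings rule. Here its matrix is

$$K=\rho\,\mathrm{Id}+(1-\rho)\Pi_{h_\theta},\qquad\rho=\tfrac12\big(1-e^{-n|S(\theta)|}\big).$$

We keep every $r$-th state, so that $K_\theta=K^r$. Each row of $K_\theta$ is within $2^{-r}$ of $h_\theta$ in total variation.

**Proposition 3** *For every integer $r$ with $1\le r\le6n$, this model misleads the thinned sampler. The selected mode $b$ and the global maximizer $a$ satisfy $g(y;b)\le2e^{-9n}g(y;a)$. Moreover, $\theta_k\to b$ in probability whenever $\sum_ke^{-0.06\,rm_k}=\infty$.*

*Proof.* We have $H'(\theta)=2n\{\theta h_\theta(0)+16(\theta-6)h_\theta(1)\}$. This is negative for $\theta\le0$ and positive for $\theta\ge6$. On $(0,6)$ it has the sign of

$$F(\theta)=\log\theta-\log\{16(6-\theta)\}-nS(\theta).$$

Since $F'''>0$, the function $F$ has at most three zeros, counted with multiplicity. Its signs at $0+$, $1$, $5.5$ and $6-$ alternate. Hence $T=\{a,\xi,b\}$, with non-degenerate minima of $H$ at $a\in(0,1)$ and $b\in(5.5,6)$, and with $\xi\in(1,5.5)$. In our normalization, $g(y;a)\ge g(y;0)\ge1$ and $g(y;b)\le2e^{-9n}$.

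*Reaching $b$.* Let $\psi=u_6-u_a$. Then $\psi(0)\ge-36n$ and $\psi(1)\ge400n$, so $11\psi(0)+\psi(1)\ge0$. At $\theta=a$ we have $K(1,1)=1/2$ and $K(0,0)\ge1-e^{-408}$. The spectral radius of a non-negative matrix is at least each of its diagonal entries, and $K^r(z,z)\ge K(z,z)^r$. So for $s\ge0$,

$$\Lambda_a(s\psi)\ge\tfrac{11}{12}\,r\log K(0,0)+\tfrac1{12}\,r\log K(1,1)>-0.06\,r.$$

Thus $V(a,6)<0.06\,r$. By Lemma 2(1), $C(a,b)<0.06\,r$ and $C(\xi,b)=0$.

*Leaving $b$.* Let $I=[5.5,6.5]$, on which $17.25\le S\le29.4$. Fix $\theta,\theta'\in I$ and put

$$s=\frac r{32n}\le\frac15,\qquad x_z=\left(\frac{h_{\theta'}(z)}{h_\theta(z)}\right)^s\le e^{12.15\,r/32}\le(3/2)^r.$$

We show that $K^r\mathrm{diag}(x)$ has spectral radius at most 1. Testing this matrix on the positive vector $(1-\rho^rx_z)^{-1}$, we see that it is enough to prove

$$\sum_zh_\theta(z)\,\frac{x_z-1}{1-\alpha(x_z-1)}\le0,\qquad\alpha=\frac{\rho^r}{1-\rho^r}\le\frac1{2^r-1}.\tag{5·1}$$

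Write $t=x_z-1>-1$. Then $\alpha\le1$ and $\alpha t\le1/2$. So $\alpha/(1-\alpha t)$ is at most $2$ when $t\ge0$, and at most $1/(1-t)\le1+t/2$ when $t<0$. In both cases it is at most $1+(1+t)^2+t^3/5$. Therefore

$$\frac t{1-\alpha t}=t+\frac{\alpha t^2}{1-\alpha t}\le\frac{x_z^5-1}5\le s\big(x_z^{1/s}-1\big)=s\left(\frac{h_{\theta'}(z)}{h_\theta(z)}-1\right).$$

The second inequality holds because $(x^j-1)/j$ is non-decreasing in $j>0$. Averaging under $h_\theta$ proves (5·1).

By Lemma 2(2), inequality (3·3) holds on $I^2$. At both ends of $I$,

$$H-H(b)\ge H-H(6)\ge4n-\log(1+e^{-17})\ge3.9\,n.$$

By Lemma 2(4), $C(b,a)$ and $C(b,\xi)$ are at least $3.9\,r/32>0.12\,r$. So (4·7) gives $M=\{b\}$. Finally, $\Gamma<0.06\,r$ by Lemma 2(3), and Theorem 1 applies. ∎

In this model the constant $\Delta(y)$ of [GY] is at least $49n$, since each $u_\theta(z)$ varies by at least that much over $\Theta$. Every schedule that eventually obeys their bound $m_k\le\log(k+2)/\Delta(y)$ therefore satisfies the condition of Proposition 3. Thus the schedules for which [GY] guarantee convergence to $a$ with independent imputations give convergence to $b$ with McCulloch's sampler.
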